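\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\kin}{\kappa_{\mathrm{in}}}
\newcommand{\kout}{\kappa_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
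\newcommand{\blur}{\textnormal{\textsc{BLUR}}}
\DeclareMathOperator{\ham}{ham}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Change-plane localization via nested slab tests:\\ confidence balls that adapt in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change-plane is a hyperplane in covariate space across which the law of a response changes; a changepoint is the case of one covariate. Given a black-box estimate of the plane, we ask for a finite-sample confidence ball whose radius is close to the actual error of that estimate, with no assumption on the two response laws and no sparsity assumption. In high-dimensional linear regression such balls do not exist. We show that for change-planes they exist in every dimension. If the covariates have an unknown log-concave or multivariate $t$ law, $O(\log n)$ nested tests give a valid radius. For a fixed change and a consistent estimate, this radius is at most $1+\eta$ times the error plus $\Op(1/n)$, for any chosen $\eta>0$. We also determine the cost of dropping each assumption. If coverage must hold for every configuration of the covariates in $\R^p$, the smallest error that can be certified at a typical Gaussian configuration is $p^{3/5}/n+(p/n)^3$, up to logarithms. If the responses satisfy only Manski's median restriction, dimension-free certification is possible exactly when the noise level is below $1/4$.
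\end{abstract}

\section{Introduction}
Suppose that a population splits into two groups with different response laws, and that a learning algorithm has estimated the boundary between them. The group labels are never observed, so the error of the estimate cannot be read off a test set. When the boundary is a point on a timeline, \citet{clone} obtain a distribution-free bound on this error by testing exchangeability in nested windows around the estimate. This paper studies the same question when the boundary is a hyperplane in $\R^p$, as in subgroup analysis \citep{wei,fan}.

The dimension creates a difficulty that is absent on the line. A good estimator exploits structure such as sparsity, and its error can be far below the worst-case order $p/n$. A certificate should reflect this accuracy, yet remain valid when the structure is absent. For linear regression these two demands are incompatible. We show that for change-planes they can both be met, even when $p$ is arbitrarily larger than $n$.

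\subsection{Problem setup}
We observe pairs $(Z_i,X_i)\in\R^p\times\Xcal$, $i=1,\ldots,n$, where $\Xcal$ is any measurable space. Halfspaces may be open or closed.

\begin{assumption}\label{ass:model}
The pairs are i.i.d., with $Z\sim\mu$. For some halfspace $G$ and some laws $P_0,P_1$, the conditional law of $X$ given $Z$ is $P_1$ when $Z\in G$ and $P_0$ otherwise.
\end{assumption}

All of $\mu,G,P_0,P_1$ are unknown. We call $\mu$ the design. Since the names of the two groups are arbitrary, we measure error by
\[
 d(H,H')=\min\{\mu(H\triangle H'),\,1-\mu(H\triangle H')\},
\]
the fraction of the population placed in the wrong group. For a standard Gaussian design and planes through the origin, this is the angle between the planes divided by $\pi$.

\begin{definition}\label{def:ball}
A data-dependent halfspace $\hat G$ and radius $\hat R$ form a level $1-\alpha$ confidence ball over a class of designs if
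\[
 \P\bigl(d(G,\hat G)\le\hat R\bigr)\ge1-\alpha
\]
for every design in the class, every halfspace $G$, and all $P_0,P_1$.
\end{definition}

Our main result uses a shape constraint on the design.

\begin{assumption}\label{ass:design}
The design has a Lebesgue density, and
$x\mapsto1/\mu\bigl(H\cap\{z:\ip vz\le x\}\bigr)\in[1,\infty]$
is convex whenever $v\ne0$ and $H$ is a halfspace or $\R^p$.
\end{assumption}

Every log-concave density satisfies this, because the probability in the denominator is then log-concave in $x$ \citep{prekopa}. By \citet{borell}, so does every density $V^{-(p+\nu)}$ with $V$ positive and convex and $\nu\ge1$. This includes the multivariate $t$ laws down to the Cauchy law. No covariance matrix, moment or smoothness constant needs to be known. Section~\ref{sec:fixed} removes the assumption altogether.

\subsection{Existing work}
Distribution-free confidence sets for a changepoint were constructed by \citet{mcp} and \citet{conch}, with one test for each candidate location. The CLONE method of \citet{clone} replaces these by $O(\log n)$ nested tests around a reference estimate, and attains the optimal order of length when the likelihood ratio is known. We borrow its sample splitting and its stopping rule. Its validity rests on the fact that a window missing the changepoint is exchangeable. That fact fails for $p\ge2$, since a slab around a tilted plane generally meets both groups.

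For change-planes in fixed dimension, \citet{kang} derive a nonstandard limit law and a bootstrap. \citet{mbr} study estimation in growing dimension, where the rate for an $s$-sparse plane is $s\log(p)/n$ up to logarithms. Finite-sample confidence sets can be obtained by test inversion \citep{universal,rosen}. The confidence sets of \citet{takatsu} for general M-estimation cover the related binary choice model of \citet{manski}, with diameter bounds that grow with the ambient dimension. We know of no earlier confidence set for these models that is valid over all planes and shrinks at the rate of a structured estimate.

In regular models this goal is unattainable \citep{li,robins}. For linear regression with a Gaussian design and $p\ge n$, a ball that is valid for all coefficient vectors has squared radius at least of order $n^{-1/2}$, however sparse the truth \citep{nickl}. Like \citet{robins}, we build a ball by bounding the loss on held-out data. Our way of bounding it is specific to jumps. One ingredient, that two nearby halfspaces disagree mostly inside a thin slab, was proved for isotropic log-concave designs by \citet{balcan}. We need an affine-invariant form with explicit constants.

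\subsection{Preview of the approach: \blur{}}
Sort the held-out observations by their signed distance to the estimated plane. If the estimate is exact, the sorted responses have an abrupt changepoint. If it is tilted, in any direction, the change is blurred, and the width of the blur measures the error.

To make this quantitative, take a slab of probability $h$ on each side of the estimated plane. Compare the jump in mean response between the two slabs with the jump between the two regions beyond them. If the slabs contain most of the misclassified population, then
\begin{equation}\label{eq:heuristic}
 d(G,\hat G)\approx h\left(1-\frac{\text{inner jump}}{\text{outer jump}}\right).
\end{equation}
The unknown size of the change cancels, and the dimension does not appear. What remains is to certify from the data that the slabs are wide enough. We do so with nested tests, and call the procedure Boundary Localization Using Ranks (\blur{}).

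\subsection{Contributions}
\begin{enumerate}[(i)]
\item \blur{} has finite-sample coverage in every dimension (Theorem~\ref{thm:valid}). Its radius tracks the realized error of the reference estimate, with leading constant arbitrarily close to one and a remainder of the one-dimensional order (Theorem~\ref{thm:sharp}). In particular, there are confidence balls that are valid over all planes and adapt to every sparsity level. We give nearly matching lower bounds for the remainder and for the required signal strength.

\item With no assumption on the covariates, and only exchangeability within groups, we find the smallest error that can be certified at a Gaussian configuration. It is $p^{3/5}/n+(p/n)^3$ up to logarithms (Theorem~\ref{thm:fixed}).

\item When the response law may vary within groups, subject only to a median restriction, dimension-free certification has a sharp threshold at noise level $1/4$ (Theorem~\ref{thm:median}).
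\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:method} defines \blur{}, and Section~\ref{sec:sharp} studies its radius. Sections~\ref{sec:fixed} and~\ref{sec:median} relax the assumptions on the covariates and on the responses, respectively. Section~\ref{sec:discussion} discusses limitations. The proofs are in Appendix~\ref{app:proofs}.

\section{Change-plane localization via nested slab tests}\label{sec:method}
Split the sample in two. On the training split, use any method to choose a halfspace $\hat G=\{z:\ip{\hat\theta}z>\hat b\}$ with $\|\hat\theta\|=1$, and a score $\psi:\Xcal\to[0,1]$. The calibration split has $m\ge2$ observations, indexed by $1,\ldots,m$. We condition on the training split and write
\[
 T=\ip{\hat\theta}Z-\hat b,\quad
 \eps=d(G,\hat G),\quad
 \omega=\mu(\hat G)\wedge\mu(\hat G^c),\quad
 \Delta=\E_{P_1}\psi-\E_{P_0}\psi.
\]
Fix a tolerance $\eta\in(0,1]$ and set $\lambda=16/\eta$. If coverage is required only over log-concave designs, all results also hold with $\lambda=2\log_2(4/\eta)$.

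For $\ell_-,\ell_+>0$, consider the slabs $S_-=\{-\ell_-<T\le0\}$ and $S_+=\{0<T\le\ell_+\}$, of masses $h_\pm>0$. The outer regions are $O_-=\{T\le-\ell_-\}$ and $O_+=\{T>\ell_+\}$. Put
\[
 \kin=\mu(G\mid S_+)-\mu(G\mid S_-),\qquad
 \kout=\mu(G\mid O_+)-\mu(G\mid O_-).
\]
The inner and outer jumps in the mean score are $\Delta\kin$ and $\Delta\kout$. The method rests on two inequalities.

\begin{proposition}[Error forces blur]\label{prop:geometry}
Under Assumption~\ref{ass:design}, the following hold for every halfspace $G$.
\begin{enumerate}[(i)]
\item $|\kin|\le3(h_-+h_+)/(\eps\wedge\omega)$.
\item If $\lambda\eps\le h_-\wedge h_+$ and $h_-\vee h_+\le h\le\omega/2$, then
$\displaystyle |\kin|\le\Bigl(1-\frac{\eps}{(1+\eta)h}\Bigr)|\kout|$.
\end{enumerate}
\end{proposition}

Part (ii) is a rigorous form of~\eqref{eq:heuristic}. Part (i) lets us get started: since $|\Delta|\le1$, a visible jump between thin slabs rules out every distant plane.

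We choose the slabs by ranks. Let $N$ be the smaller of the numbers of calibration points in $\hat G$ and in $\hat G^c$. Call $k$ \emph{usable} if it is a power of two with $2\le k\le(N-1)/2$. For usable $k$, sort the points on each side by $|T_i|$. The first $k$ form the inner block. The next point marks the edge of the slab and is set aside. The rest form the outer block.

Let $D_k$ be the average score in the inner block with $T>0$, minus that in the other inner block. A block of $b$ scores with unbiased sample variance $\hat v$ is given the half-width
\begin{equation}\label{eq:halfwidth}
 \sqrt{2\hat vu/b}+\frac{7u}{3(b-1)},\qquad u>0.
\end{equation}
Let $w_k(u)$ be the sum of the two inner half-widths. Define $D_k'$ and $w_k'(u)$ in the same way from the outer blocks. The unknown slab masses will be bracketed by
\[
 h_k^-(u)=\frac{(\sqrt k-\sqrt u)_+^2}{m},\qquad
 h_k^+(u)=\frac{(\sqrt k+\sqrt u)^2}{m}.
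\]
With $t=\log(32/\alpha)$ and $t'=t+\log\log_2m$, define
\begin{gather*}
 \Kcal=\{k\text{ usable}:k\ge4t,\ 2h_k^+(t)\le h_N^-(t)\},\qquad
 a_k=h_k^-(t)/\lambda,\\
 R_k=(1+\eta)\,h_k^+(t)\left(1-\frac{(|D_k|-w_k(t))_+}{|D_k'|+w_k'(t)}\right)_+.
\end{gather*}
Here $a_k$ is the largest error that slabs of $k$ points are wide enough to measure, and $R_k$ is the resulting upper bound on the error.

\begin{algorithm}[\blur{}]\label{alg:blur}
The inputs are $\hat G$, $\psi$, $\alpha$, $\eta$ and the calibration split. The output is a radius $\hat R$.
\begin{enumerate}
\item If $\Kcal$ is empty, return $1/2$. Otherwise set $K=\max\Kcal$.
\item If no $k\in\Kcal$ satisfies $|D_k|-w_k(t')>6h_k^+(t')/a_K$, return $1/2$.
\item Set $k=K$. While $k/2\in\Kcal$ and $R_k\le a_{k/2}$, replace $k$ by $k/2$.
\item Return $R_k\wedge a_k$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Coverage in every dimension]\label{thm:valid}
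Under Assumptions~\ref{ass:model} and~\ref{ass:design}, for all $m$, $p$, $\hat G$ and $\psi$, the output of Algorithm~\ref{alg:blur} satisfies
$\P(d(G,\hat G)\le\hat R)\ge1-\alpha$, conditionally on the training split.
\end{theorem}

\begin{remark}[Computation]
Given the scores, \blur{} takes $O(mp+m\log m)$ operations and performs $O(\log m)$ tests. It never searches over hyperplanes.
\end{remark}

\begin{remark}[Subgroups in randomized trials]
The proof of Theorem~\ref{thm:valid} uses the response model only through the fact that $\E[\psi(X)\mid Z]$ is constant on each side of the true plane. Suppose $X=(A,Y)$, where the treatment $A\in\{0,1\}$ is assigned by a fair coin and $Y\in[0,1]$. For $\psi=AY+(1-A)(1-Y)$, the conditional treatment effect is $2\E[\psi\mid Z]-1$. Coverage therefore holds whenever the treatment effect is constant on each side, whatever the dependence of the baseline outcome on $Z$.
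\end{remark}

\section{Sharpness of \blur{} confidence balls}\label{sec:sharp}
\subsection{The radius tracks the realized error}
Let $\delta=|\Delta|>0$ and $\sigma^2=\max_j\Var_{P_j}\psi$. The localization scale of the score is
\[
 r=(\sigma^2+\delta)/\delta^2\ge1/\delta.
\]
It plays the role of the inverse squared signal-to-noise ratio in \citet{clone}.

\begin{theorem}\label{thm:sharp}
There are universal constants $c,C>0$ with the following property. In the setting of Theorem~\ref{thm:valid}, let $\beta\in(0,1)$ and $L=\log(100/(\alpha\beta))$. If
\begin{equation}\label{eq:condition}
 \eps+\frac{\lambda r(L+\log\log_2m)}m\le\frac{c\,\omega\delta}\lambda,
\end{equation}
then, with conditional probability at least $1-\beta$,
\begin{equation}\label{eq:sharp}
 \hat R\le(1+\eta)\,\eps+C\sqrt{\frac{\lambda rL\,\eps}m}+C\,\frac{\lambda rL}m.
\end{equation}
\end{theorem}

Neither display involves $p$. For fixed $\alpha,\beta,\eta$, condition~\eqref{eq:condition} holds eventually if $\eps\to0$ while $\omega$ and $\delta$ stay bounded away from zero. The inequality between arithmetic and geometric means turns~\eqref{eq:sharp} into
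\[
 \hat R\le(1+2\eta)\,\eps+\Op(r/m).
\]
The leading term cannot be reduced below $\eps$, because any valid radius is at least $\eps$ with probability $1-\alpha$. For log-concave designs, the choice $\eta=1/m$ gives, under~\eqref{eq:condition},
\begin{equation}\label{eq:second}
 \hat R\le\eps+\Op\Bigl(\sqrt{\eps\,r\log(m)/m}+r\log(m)/m\Bigr).
\end{equation}

\begin{remark}[Choice of score]
Let $P_0,P_1$ have densities $f_0,f_1$ and squared Hellinger distance $\mathsf H^2=\frac12\int(\sqrt{f_0}-\sqrt{f_1})^2$. For $\psi=f_1/(f_0+f_1)$,
\[
 \delta=\frac12\int\frac{(f_1-f_0)^2}{f_0+f_1}\ge\mathsf H^2,\qquad
 \sigma^2\le\int(\psi-\tfrac12)^2(f_0+f_1)=\frac\delta2,
\]
so $r\le3/(2\mathsf H^2)$. Shifting $G$ by mass $x$ moves the law of $(Z,X)$ by squared Hellinger distance $x\mathsf H^2$. Hence the order $1/(m\mathsf H^2)$ cannot be improved, even for $p=1$ and known laws. Any probabilistic classifier fitted on the training split can be used to approximate this score.
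\end{remark}

\subsection{Adaptation to sparsity and to the response laws}
Theorem~\ref{thm:sharp} transfers the rate of an estimator to a confidence ball. Here is one instance that needs no prior knowledge. Suppose the $\sigma$-field of $\Xcal$ is generated by a countable algebra $\{A_1,A_2,\ldots\}$, and take $m=\lfloor n/2\rfloor$. Call a halfspace $s$-sparse if its normal vector has at most $s$ nonzero entries.

For each $j\le n$ and $s\le p\wedge n$, take $\psi=\mathbf 1_{A_j}$. Fit the training scores by least squares over $[0,1]$-valued functions that are constant on each side of an $s$-sparse halfspace. Run \blur{} on the fitted halfspace with $\eta=1$ and with $\alpha/n^2$ in place of $\alpha$. Report the ball of smallest radius.

\begin{corollary}\label{cor:sparse}
This is a level $1-\alpha$ confidence ball over all designs satisfying Assumption~\ref{ass:design}. Fix any $P_0\ne P_1$, and let $p,s,\mu,G$ vary with $n$. If $G$ is $s$-sparse and $\mu(G)$ is bounded away from $0$ and $1$, then
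\[
 \hat R=\Op\bigl(s\log(ep)\log(n)/n\bigr),
\]
provided that this rate tends to zero.
\end{corollary}

The radius has the sparse estimation rate up to logarithms, while coverage holds for dense planes as well.

\subsection{Information-theoretic optimality}\label{sec:lower}
For the lower bounds, the reference is $G_0=\{z:z_1>0\}$, and $\hat R$ is any statistic of $m$ observations. We call $\hat R$ \emph{valid} over a model if $\P(d(G,G_0)\le\hat R)\ge1-\alpha$ throughout that model. The \emph{binary benchmark} is
\begin{equation}\label{eq:benchmark}
 P_0=\mathrm{Bernoulli}\bigl(\tfrac{1-\delta}2\bigr),\qquad
 P_1=\mathrm{Bernoulli}\bigl(\tfrac{1+\delta}2\bigr),\qquad 0<\delta\le\tfrac12.
\end{equation}
The score $\psi(x)=x$ then has $r\asymp\delta^{-2}$.

\begin{proposition}\label{prop:lower}
Let $m\to\infty$ and $p/m^2\to\infty$. The probabilities below are computed under the binary benchmark, where $\delta$ may depend on $m$.
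\begin{enumerate}[(i)]
\item Let $\hat R$ be valid over all $G$, for the design $\mathcal N(0,I_p)$ and the laws~\eqref{eq:benchmark}. Suppose $\rho=1/(m\delta^2)\le1$. For every $\gamma>0$ there is $c>0$ such that, for each $\eps\in[0,1/8]$, some $G$ with $d(G,G_0)=\eps$ satisfies
\[
 \P\bigl(\hat R<\eps+c\sqrt{\eps\rho}+c\rho\bigr)\le\alpha+\gamma+o(1).
\]
\item Let $\hat R$ be valid over all log-concave designs and all $G,P_0,P_1$. If $m\delta^3\to0$, there is a symmetric log-concave design for which $\P(\hat R<1/4)\le\alpha+o(1)$ when $G=G_0$.
\item Let $\hat R$ be valid over all $G,P_0,P_1$ and all designs whose density relative to $\mathcal N(0,I_p)$ lies in $[1-\delta,1+\delta]$. Then $\P(\hat R<1/4)\le\alpha+o(1)$ when $\mu=\mathcal N(0,I_p)$ and $G=G_0$.
\end{enumerate}
\end{proposition}

Part (i) matches both remainder terms in~\eqref{eq:second} up to logarithms. For the benchmark with $\eps=0$ and fixed $\eta$, condition~\eqref{eq:condition} asks that $m\delta^3\gtrsim\log\log m$. Part (ii) shows that this cube-root threshold is necessary up to the iterated logarithm. Part (iii) shows that the shape constraint cannot be replaced by bounds on the density.

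\section{An alternative: conditioning on the covariates}\label{sec:fixed}
We now treat the calibration covariates as arbitrary fixed sites $z_1,\ldots,z_m$. We assume only that the joint law of the responses is invariant under permutations of the sites within $G$ and within $G^c$. For $p=1$, this contains the model of \citet{clone}. Let $\ham(H,H')$ be the smaller of the number of sites in $H\triangle H'$ and the number outside it. Ties in $|T_i|$ are broken by index.

Following the test inversion of \citet{conch}, we check every candidate $H$ against the slab statistics. Let $\Delta_H$ be the average score over the sites in $H$ minus the average over the other sites, with $\Delta_H=0$ if either set is empty. Let $Q_k(H)$ be defined like $D_k$, with $\mathbf 1\{z_i\in H\}$ in place of the scores. Put $t_\circ=\log(4\log_2(m)/\alpha)$, and retain $H$ if
\begin{equation}\label{eq:retain}
 |D_k-\Delta_HQ_k(H)|\le\sqrt{2t_\circ/k}\qquad\text{for all usable }k.
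\end{equation}
Let $\hat M$ be the largest value of $\ham(H,\hat G)$ among retained halfspaces, or zero if there are none.

\begin{theorem}[The price of arbitrary covariates]\label{thm:fixed}
Fix $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item For all sites, every $G$ and every response law as above, $\P(\ham(G,\hat G)\le\hat M)\ge1-\alpha$.
\item Suppose Assumption~\ref{ass:model} holds with $\mu=\mathcal N(0,I_p)$. Let $\omega\ge\omega_0>0$, $\delta\ge\delta_0>0$ and $p+m\eps\le m/\log m$. With probability tending to one as $m\to\infty$,
\[
 \hat M\le C\Bigl(m\eps+p^{3/5}\log m+\frac{p^3}{m^2}\Bigr),
\]
where $C$ depends only on $\alpha,\omega_0,\delta_0$.
\item Let $\hat M$ be any statistic satisfying (i) with $\hat G=G_0$. Let the data follow the binary benchmark with $\mu=\mathcal N(0,I_p)$ and $G=G_0$. If $\log^2m\le p\le m$, then, for a universal $c>0$,
\[
 \P\Bigl(\hat M<\frac c{\log m}\Bigl(p^{3/5}+\frac{p^3}{m^2}\Bigr)\Bigr)\le\alpha+o(1).
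\]
\end{enumerate}
\end{theorem}

Thus, for $p\le m^{5/6}$, one can certify about $p^{3/5}$ misclassified sites with no design assumption, and no fewer. The exponent has a simple explanation, ignoring logarithms. A plane can be tilted so as to flip $k$ random sites among the $M$ nearest, and no others, as long as $M^2k\lesssim p^3$. The flips are hidden by noise when $k\lesssim\sqrt M$, which gives $k\asymp p^{3/5}$. When $M=m$, they can instead be absorbed into the unknown response laws, which gives $k\asymp p^3/m^2$.

A data-dependent center does not avoid the lower bound. A valid ball $(\hat G,\hat M)$ yields the valid radius $\hat M+\ham(\hat G,G_0)$ around $G_0$. When $G=G_0$, this is at most $2\hat M$ with probability at least $1-\alpha$.

\section{Responses that are not exchangeable within groups}\label{sec:median}
We return to i.i.d.\ pairs and Assumption~\ref{ass:design}. Let $X\in\{0,1\}$, and replace Assumption~\ref{ass:model} by the restriction of \citet{manski}:
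\begin{equation}\label{eq:median}
 \P(X=1\mid Z)\ge\tfrac12\ \text{ on }G,\qquad
 \P(X=1\mid Z)\le\tfrac12\ \text{ on }G^c.
\end{equation}
The response law may now jump across planes unrelated to $G$, but only by $1/2$. Take $\psi(x)=x$ and $t_k=\log(20k/\alpha)$, and set
\[
 \tilde R_0=\min_{k\text{ usable}}\frac{6h_k^+(t_k)}{(2|D_k|-2w_k(t_k)-1)_+},
\]
with $\min\varnothing=\infty$. Let $\tilde R=\tilde R_0$ if $\tilde R_0<h_N^-(\log(4/\alpha))$, and $\tilde R=1/2$ otherwise.

\begin{theorem}[A threshold at noise level $1/4$]\label{thm:median}
\leavevmode
\begin{enumerate}[(i)]
\item Under~\eqref{eq:median} and Assumption~\ref{ass:design}, $\P(\eps\le\tilde R)\ge1-\alpha$.
\item Suppose also that $\P(X\ne\mathbf 1_G(Z)\mid Z)\le\nu<1/4$ and $\omega\ge\omega_0>0$. For every $\beta\in(0,1)$, we have $\tilde R\le C(\eps+1/m)$ with probability at least $1-\beta$, where $C$ depends only on $\alpha,\beta,\nu,\omega_0$.
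\item Let $m\to\infty$ and $p/m^2\to\infty$, and let $\hat R$ be valid over~\eqref{eq:median} for the design $\mathcal N(0,I_p)$, in the sense of Section~\ref{sec:lower}. If $G=G_0$ and the noise level is a constant $\nu\in[1/4,1/2)$, then $\P(\hat R<1/2)\le\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}
The error of a change-plane estimate can be bounded much more accurately than the plane itself can be estimated. Under a shape constraint on the design, the accuracy is that of a one-dimensional problem. Without one, it is still polynomially better than $p/n$ over a wide range of dimensions.

The results have limitations. The reference estimate must be a halfspace. The constants in Algorithm~\ref{alg:blur} are conservative, and we have not studied its numerical performance. The procedure of Section~\ref{sec:fixed} searches over all halfspaces, and its bounds match only up to logarithms. We do not know whether its rate is attainable in polynomial time. Curved boundaries would require a replacement for Proposition~\ref{prop:geometry}.

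\clearpage
\appendix
\section{Proofs}\label{app:proofs}
\subsection{Proving validity of \blur{}}
\subsubsection{Proof of Proposition~\ref{prop:geometry}}
Let $F(x)=\P(Z\in H,\ \pm T\le x)$, with either sign and $H\in\{G,G^c,\R^p\}$. Then $F$ is continuous and nondecreasing, and $1/F$ is convex. Suppose $F(0)>0$ and $a,b>0$. Comparing the slopes of $1/F$ on $[-a,0]$ and $[0,b]$ gives
\begin{equation}\label{eq:slopes}
 \frac{F(0)-F(-a)}a\ge\frac{F(b)-F(0)}b\cdot\frac{F(-a)}{F(b)}.
\end{equation}
This is trivially true if $F(-a)=0$. Write $A=\P(Z\in G,T\le0)$ and $B=\P(Z\notin G,T>0)$, so that $A+B\ge\eps$.

\paragraph{Part (i).}
We may assume $\eps>0$. Let $q_\pm=\mu(G\mid S_\pm)$ and $\bar h=h_-+h_+$. Suppose $A>0$. Apply~\eqref{eq:slopes} to $\P(Z\in G,T\le x)$ with $(a,b)=(\ell_-,\ell_+)$, and to $\P(-T\le x)$ with $(a,b)=(\ell_+,\ell_-)$. This gives
\[
 \frac{q_-h_-}{\ell_-}\ge\frac{q_+h_+}{\ell_+}\Bigl(1-\frac{\bar h}A\Bigr)_+,
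 \qquad
 \frac{h_+}{\ell_+}\ge\frac{h_-}{\ell_-}\Bigl(1-\frac{\bar h}\omega\Bigr)_+.
\]
Hence $q_-\ge q_+(1-\bar h/A)_+(1-\bar h/\omega)_+$, and so $\kin\le\bar h/A+\bar h/\omega$. Replacing $(G,T)$ by $(G^c,-T)$ leaves $\kin$ unchanged and gives the same bound with $B$ in place of $A$. Since $A\vee B\ge\eps/2$, we obtain $\kin\le2\bar h/\eps+\bar h/\omega$. Replacing $G$ by $G^c$ changes the sign of $\kin$ and preserves $\eps$. This proves (i).

\paragraph{Part (ii).}
By the same replacement, assume $A+B=\eps$. If $\eps=0$, then $\kin=\kout=1$, so assume $\eps>0$. Put $j=\lambda/2\ge2$, $\tau=\eta/4$ and $\omega_+=\P(T>0)$. Then $(j+1)\eps\le\lambda\eps\le\omega_+/2$.

Choose $\ell>0$ with $\P(0<T\le\ell)=\eps$, and let $g=\P(-j\ell<T\le0)$. Apply~\eqref{eq:slopes} to $\P(-T\le x)$ with $(a,b)=(\ell,j\ell)$. We get $g(\omega_+-\eps)\le j\eps(\omega_++g)$, whence
\[
 g\le\frac{j\eps\,\omega_+}{\omega_+-(j+1)\eps}\le\lambda\eps\le h_-.
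\]
Thus $S_-$ contains $\{-j\ell<T\le0\}$ up to a null set.

Now take $F(x)=\P(Z\in G,T\le x)$. We have $F(0)=A$ and $F(\ell)\ge A+\eps-B=2A$. If $A>0$, convexity of $1/F$ at the points $-j\ell<0<\ell$ gives $F(-j\ell)\le A/(1+j/2)$. For a log-concave design, concavity of $\log F$ gives $F(-j\ell)\le2^{-j}A$. With the corresponding value of $\lambda$, each bound is at most $\tau A$. Therefore $A':=\mu(G\cap O_-)\le\tau A$, and this also holds if $A=0$. By symmetry, $B':=\mu(G^c\cap O_+)\le\tau B$.

Let $y=\eps/h\le1$. Since $\eps\le h_\pm\le h$ and $\mu(O_\pm)\ge\omega-h\ge h$,
\[
 0\le\kin=1-\frac{A-A'}{h_-}-\frac{B-B'}{h_+}\le1-(1-\tau)y,
 \qquad
 \kout=1-\frac{A'}{\mu(O_-)}-\frac{B'}{\mu(O_+)}\ge1-\tau y.
\]
The claim follows from $1-(1-\tau)y\le(1-(1-2\tau)y)(1-\tau y)$ and $1-2\tau\ge1/(1+\eta)$.
\hfill$\square$

\subsubsection{Auxiliary lemma}
For usable $k$, the slabs at level $k$ are those whose edges are the two points set aside. An inequality at level $k$ is said to \emph{fail} if $k$ is usable and the inequality is false.

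\begin{lemma}\label{lem:sampling}
Suppose the pairs are i.i.d.\ and $\mu$ has a density. Fix $k$ and $u>0$.
\begin{enumerate}[(a)]
\item The average score in a given block is within the half-width~\eqref{eq:halfwidth} of the mean score in its region, with failure probability at most $4e^{-u}$.
\item If the block has size $b$ and the score has variance $v$ in its region, then $\sqrt{\hat v}\le\sqrt v+\sqrt{2u/(b-1)}$, with failure probability at most $e^{-u}$.
\item Each of the four inequalities $h_k^-(u)\le h_\pm\le h_k^+(u)$ fails with probability at most $e^{-u}$.
\item Each of $\omega\ge h_N^-(u)$ and $N\ge(\sqrt{m\omega}-\sqrt u)_+^2$ is false with probability at most $2e^{-u}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the number of points on one side and on the edge of its slab. Up to ordering, each of its two blocks is then an i.i.d.\ sample from the corresponding region. For i.i.d.\ variables in $[0,1]$, (a) and (b) are Theorems~4 and~10 of \citet{maurer}, the first applied to both tails.

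For a binomial variable $Y$ with mean $\xi$, the Chernoff exponent at $a$ is at least $a\log(a/\xi)-a+\xi\ge(\sqrt a-\sqrt\xi)^2$. Hence
\begin{equation}\label{eq:binomial}
 \P(\sqrt Y\ge\sqrt\xi+\sqrt u)\le e^{-u},\qquad
 \P(\sqrt Y\le\sqrt\xi-\sqrt u)\le e^{-u}.
\end{equation}
If $h_+>x$, a fixed slab of mass $x$ on the positive side contains at most $k$ points. If $h_+<x$, a fixed slab of mass $x\wedge\mu(\hat G)$ contains more than $k$. The negative side is the same, so~\eqref{eq:binomial} gives (c). Applying~\eqref{eq:binomial} to the numbers of points on the two sides gives (d).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:valid}}
Let $k_*$ be the smallest power of two with $k_*\ge4t$ and $a_{k_*}\ge\eps$. It is fixed given the training split. Impose the following conclusions of Lemma~\ref{lem:sampling}:
\begin{itemize}
\item $\omega\ge h_N^-(t)$;
\item at every usable level, with $u=t'$, part (a) for the two inner blocks and the two upper bounds in (c);
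\item at level $k_*$, with $u=t$, part (a) for all four blocks and all of (c).
\end{itemize}
There are at most $\log_2m$ possible levels. The total failure probability is therefore at most $(2+10+20)e^{-t}=\alpha$. We show that $\hat R\ge\eps$ when nothing fails.

This is clear if the algorithm returns $1/2$. Otherwise, Step~2 and Proposition~\ref{prop:geometry}(i) give, for some $k$,
\[
 \frac{6h_k^+(t')}{a_K}<|D_k|-w_k(t')\le|\Delta\kin|\le\frac{6h_k^+(t')}{\eps\wedge\omega}.
\]
Thus $\eps\wedge\omega<a_K$. Since $a_K<h_N^-(t)\le\omega$, we have $\eps<a_K$, and so $k_*\in\Kcal$.

At level $k=k_*$, Proposition~\ref{prop:geometry}(ii) applies with $h=h_k^+(t)$. It gives
\[
 (|D_k|-w_k(t))_+\le|\Delta\kin|
 \le\Bigl(1-\frac\eps{(1+\eta)h}\Bigr)\bigl(|D_k'|+w_k'(t)\bigr),
\]
which says that $R_{k_*}\ge\eps$. Either $k_*/2\notin\Kcal$ or $a_{k_*/2}<\eps$, so the loop cannot go below $k_*$. If it stops at $k_*$, the output is $R_{k_*}\wedge a_{k_*}\ge\eps$. If it stops at $k>k_*$, then $R_k>a_{k/2}\ge a_{k_*}\ge\eps$, and also $a_k\ge\eps$.
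\hfill$\square$

\subsection{Proving sharpness of \blur{}}
\subsubsection{Proof of Theorem~\ref{thm:sharp}}
\paragraph{Step 1: One level.}
Fix $u\ge t$ and a power of two $k\ge(4ru)\vee(m\eps)$. Put $y=\sqrt{ru/k}\le1/2$. Impose parts (a) and (b) of Lemma~\ref{lem:sampling} for all four blocks, and the two lower bounds in (c). The failure probability is at most $22e^{-u}$. Suppose $k$ is usable.

Every block has at least $k$ points, and the score variance in every region is at most $\sigma^2+\delta^2/4\le r\delta^2$. Since $r\delta\ge1$, each half-width at level $u$ is at most
\[
 \sqrt2\,\delta y+9u/k\le\sqrt2\,\delta y+9\delta y^2\le10\delta y.
\]
Also $|\kin|\ge1-\eps/(h_-\wedge h_+)$ and $|\kout|\le1$. Therefore
\begin{equation}\label{eq:onelevel}
 |D_k|-w_k(u)\ge\delta\Bigl(1-\frac\eps{h_k^-(u)}-40y\Bigr),\qquad
 |D_k'|+w_k'(u)\le\delta(1+40y).
\end{equation}
Half-widths increase with $u$, and $(1-a)_+/(1+b)\ge1-a-b$ for $a,b\ge0$. Hence
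\[
 R_k\le(1+\eta)h_k^+(u)\bigl(\eps/h_k^-(u)+80y\bigr).
\]
Since $\sqrt{u/k}\le y\le1/2$, we have $h_k^+(u)/h_k^-(u)\le1+16y$ and $h_k^+(u)\le9k/(4m)$. Using $\eps\le k/m$, we conclude that
\begin{equation}\label{eq:Rk}
 R_k\le(1+\eta)\eps+400\sqrt{ruk}/m.
\end{equation}

\paragraph{Step 2: The algorithm enters the loop.}
For small $c$, condition~\eqref{eq:condition} makes $m\omega$ a large multiple of $L\ge t$. By Lemma~\ref{lem:sampling}(d), $N\ge m\omega/4$ except with probability $2e^{-L}$. Every power of two in $[4t,N/18]$ belongs to $\Kcal$. Thus
\[
 K\ge m\omega/144,\qquad a_K\ge K/(4\lambda m)\ge\omega/(576\lambda).
\]
Take $u=L+\log\log_2m\ge t'$, and let $k$ be the smallest power of two that is at least $16m\eps+160^2ru$. By~\eqref{eq:condition}, $k/m$ is at most a universal multiple of $c\,\omega\delta/\lambda$. For small $c$, it follows that $k\in\Kcal$ and $6h_k^+(t')/a_K<\delta/2$. On the other hand, \eqref{eq:onelevel} gives $|D_k|-w_k(t')\ge\delta/2$, except with probability $22e^{-L}$. So the algorithm reaches its loop.

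\paragraph{Step 3: Where the loop stops.}
Let $b(k)=(1+\eta)\eps+400\sqrt{rLk}/m$, and let $k_\circ$ be the largest power of two with $a_{k_\circ/2}\le b(k_\circ)$. For $k\ge8t$ we have $k/(8\lambda m)\le a_{k/2}\le k/(2\lambda m)$. It follows that
\begin{equation}\label{eq:kcirc}
 (\lambda m\eps)\vee\tfrac12(800\lambda)^2rL\le k_\circ\le C'(\lambda m\eps+\lambda^2rL)
\end{equation}
for a universal $C'$. By~\eqref{eq:condition}, $k_\circ\in\Kcal$ if $c$ is small.

Apply Step~1 at $k_\circ$ with $u=L$, and at $k=2^ik_\circ$, $i\ge1$, with $u=2^{i-1}L$. These applications have total failure probability at most $66e^{-L}$. By~\eqref{eq:Rk}, $R_{k_\circ}\le b(k_\circ)$. For $k=2^ik_\circ\in\Kcal$,
\[
 R_k\le2^{i-1}b(2k_\circ)<2^{i-1}a_{k_\circ}\le a_{k/2},
\]
by the maximality of $k_\circ$ and because $a_k/k$ is nondecreasing. So the loop reaches $k_\circ$. If it stops there, the output is at most $b(k_\circ)$. If it continues, the output is at most $a_{k_\circ/2}\le b(k_\circ)$. Substituting~\eqref{eq:kcirc} into $b$ gives~\eqref{eq:sharp}. The total failure probability is at most $90e^{-L}\le\beta$.
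\hfill$\square$

\subsubsection{Proof of Corollary~\ref{cor:sparse}}
Coverage follows from Theorem~\ref{thm:valid} and a union bound over at most $n^2$ candidates.

Since $P_0\ne P_1$, some fixed $j$ has $\delta=|P_1(A_j)-P_0(A_j)|>0$. Consider the candidate $(j,s)$, with fitted function $\hat f$ and regression function $f$. For bounded responses and a class of subgraph VC dimension $V$ that contains $f$, least squares satisfies $\E\|\hat f-f\|_{L^2(\mu)}^2\lesssim V\log(n)/n$ \citep[Theorem~11.5]{gyorfi}. On $b$ points, our subgraphs have at most $p^s(b+1)^{s+3}$ traces, so $V\lesssim s\log(ep)$.

The function $\hat f$ is constant on each $H\in\{\hat G,\hat G^c\}$. Using $q(1-q)\ge\frac12\min\{q,1-q\}$,
\[
 \|\hat f-f\|_{L^2(\mu)}^2\ge\frac{\delta^2}2\sum_H\mu(H\cap G)\wedge\mu(H\setminus G)
 \ge\frac{\delta^2}2\min\{\eps,\mu(G),\mu(G^c)\}.
\]
Hence $\eps=\Op(s\log(ep)\log(n)/n)$. Moreover $\omega\ge\mu(G)\wedge\mu(G^c)-\eps$. Theorem~\ref{thm:sharp}, with $L\asymp\log n$, bounds the radius of this candidate, and so bounds the smallest radius.
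\hfill$\square$

\subsection{Proving the lower bounds for random designs}
We use the hidden-direction construction of \citet{dks}. Let $(T,V,X)$ be a random triple with $T,V$ real. Suppose that $V$, given $(T,X)$, has density $\Lambda(T,\cdot,X)$ relative to $\mathcal N(0,1)$.

Write $Z=(T,W)$ with $W\in\R^{p-1}$. Under $\mathsf P_\varnothing$, let $W$ be standard Gaussian and independent of $(T,X)$. For a unit vector $u$, let $\mathsf P_u$ have density $\Lambda_u=\Lambda(T,\ip uW,X)$ relative to $\mathsf P_\varnothing$. Under $\mathsf P_u$, the triple $(T,\ip uW,X)$ has the given law, and the component of $W$ orthogonal to $u$ is an independent standard Gaussian.

\begin{lemma}\label{lem:hidden}
If $\chi=\E_\varnothing\Lambda_u^2$ stays bounded and $p/m^2\to\infty$, then the total variation distance between $\mathsf P_\varnothing^{\otimes m}$ and the uniform mixture $\int\mathsf P_u^{\otimes m}\,du$ tends to zero.
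\end{lemma}

\begin{proof}
Let $u,u'$ be independent and uniform, and put $\zeta=\ip u{u'}$. By the Hermite expansion, functions of two standard Gaussians with correlation $\zeta$ have correlation at most $|\zeta|$. Applying this given $(T,X)$ yields $\E_\varnothing\Lambda_u\Lambda_{u'}\le1+\chi|\zeta|$. With $a=m\chi$, the $\chi^2$ divergence of the mixture is therefore at most
\[
 \E e^{a|\zeta|}-1\le a\,(\E\zeta^2)^{1/2}(\E e^{2a|\zeta|})^{1/2}
 \le\frac{\sqrt2\,a}{\sqrt{p-1}}\,e^{a^2/(p-1)}\to0.
\]
Here we used $\E\zeta^2=1/(p-1)$ and $\E e^{x\zeta}\le e^{x^2/(2(p-1))}$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:lower}}
Write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function.

\paragraph{Part (i).}
Let $T,V$ be independent standard Gaussians. Let $X$ follow~\eqref{eq:benchmark} with $G=\{T+aV>0\}$, where $a=\tan(\pi\eps)$. Then $d(G,G_0)=\eps$ and $\Lambda\le3$. Moreover,
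\[
 \P(X=1\mid T)=\tfrac12+\delta\bigl(\Phi(T/a)-\tfrac12\bigr),
\]
where $\Phi(T/0)$ means $\mathbf 1\{T>0\}$. Repeat the construction with $\eps'=\eps+c\sqrt{\eps\rho}+c\rho$ and $a'=\tan(\pi\eps')$. For small $c$ we have $\eps'\le1/4$.

For $x>0$, $\|\partial_x\Phi(T/x)\|_2^2=\E[T^2x^{-4}\varphi(T/x)^2]\le1/x$. By Minkowski's inequality,
\[
 \|\Phi(T/a)-\Phi(T/a')\|_2^2\le4(\sqrt{a'}-\sqrt a)^2
 \le\frac{16\pi(\eps'-\eps)^2}{\eps'}\le64\pi c\rho.
\]
All success probabilities lie in $[1/4,3/4]$. So the Kullback--Leibler divergence between the two laws of $m$ copies of $(T,X)$ is $O(m\delta^2c\rho)=O(c)$. For small $c$, their total variation distance is at most $\gamma$. By Lemma~\ref{lem:hidden}, the two mixtures over $u$ are then within $\gamma+o(1)$ of each other. Validity gives $\P(\hat R<\eps')\le\alpha$ under the second mixture. Hence this probability is at most $\alpha+\gamma+o(1)$ under the first mixture, and thus under one of its components.

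\paragraph{Part (ii).}
For the true design, let $T$ have density $(1-|x|)_+$ and let $W$ be an independent standard Gaussian. The joint density of $(T,X)$ on $[-1,1]\times\{0,1\}$ is given by $g_1(x)=(1-|x|)(1+\delta\sgn x)/2$ and $g_0(x)=g_1(-x)$. Define
\[
 f_1(x)=\tfrac12\min\{(1+x)(1-\delta),\,(1-x)(1+\delta)\},\qquad f_0(x)=f_1(-x).
\]
For the alternative, let $(T,V)$ be uniform on the parallelogram $\{(x,v):|x|\le1,\ -f_0(x)\le v\le f_1(x)\}$, which has area $1-\delta^2$. Let $X=\mathbf 1\{V>0\}$.

Each $\mathsf P_u$ has a log-concave design and satisfies Assumption~\ref{ass:model} with $G=\{V>0\}$ and point masses as response laws. Direct integration gives
\[
 d(G,G_0)=\frac1{2(1+\delta)}\ge\frac13,\qquad
 \chi=\E\frac1{f_X(T)\varphi(V)}\le\frac4{(1-\delta^2)\varphi(1/2)}.
\]
The difference $g_1-f_1$ equals $\delta-x$ on $(0,\delta)$, where $g_1\ge3/8$, and vanishes almost everywhere else. So the $\chi^2$ divergence between the two laws of $(T,X)$ is at most
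\[
 \frac{1-2\delta^2+16\delta^3/9}{(1-\delta^2)^2}-1\le4\delta^3.
\]
Since $m\delta^3\to0$, Lemma~\ref{lem:hidden} shows that the true law of the sample is within $o(1)$ of the mixture. Under the mixture, $\P(\hat R<1/4)\le\alpha$.

\paragraph{Part (iii).}
Let $(T,V)$ have density $1+\delta\sgn(T)\sgn(V)$ relative to $\mathcal N(0,I_2)$, and let $X=\mathbf 1\{V>0\}$. Then $\Lambda\le2$, and $\mathsf P_\varnothing$ is exactly the true law. Under $\mathsf P_u$ we have $G=\{V>0\}$ and $d(G,G_0)=(1-\delta)/2\ge1/4$. Validity and Lemma~\ref{lem:hidden} finish the proof.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fixed}: arbitrary covariates}
We use two standard facts \citep[Chapters~7 and~8]{vershynin}. For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $\sqrt b\pm(\sqrt a+x)$ with probability at least $1-2e^{-x^2/2}$. For $k$ i.i.d.\ points in $\R^p$, all halfspace frequencies are within $C\sqrt{(p+x)/k}$ of their probabilities, with probability at least $1-e^{-x}$.

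\subsubsection{Coverage}
The responses have the same law after a uniformly random permutation within $G$ and within $G^c$. Such a permutation preserves $\Delta_G$, and the permutation mean of $D_k$ is $\Delta_GQ_k(G)$. Each inner block consists of two independent samples without replacement, of total size $k$.

By \citet[Theorem~4]{hoeffding}, the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. Hence each block average deviates from its mean by more than $\sqrt{u/(2k)}$ with probability at most $2e^{-u}$. It follows that
\begin{equation}\label{eq:perm}
 \P\bigl(|D_k-\Delta_GQ_k(G)|>\sqrt{2u/k}\text{ for some usable }k\bigr)\le4\log_2(m)\,e^{-u}.
\end{equation}
With $u=t_\circ$, this shows that $G$ is retained with probability at least $1-\alpha$.

\subsubsection{Upper bound}
Constants here depend only on $\alpha,\omega_0,\delta_0$. Replacing a halfspace by its complement does not affect~\eqref{eq:retain}. We therefore orient every halfspace $H$, including $G$, so that $\mu(H\triangle\hat G)=d(H,\hat G)$. Put $e_0=2m\eps+\log m$ and $n_0=e_0+p\lesssim m/\log m$. Let $k_1$ be the smallest power of two above $C_1n_0$, for a large constant $C_1$.

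\paragraph{Step 1: A high-probability event.}
The following hold together with probability tending to one.
\begin{enumerate}[(a)]
\item At most $e_0$ sites lie in $G\triangle\hat G$. Each of $G,G^c,\hat G,\hat G^c$ contains at least $\omega_0m/2$ sites. Also $|\Delta_G|\ge\delta_0/2$.
\item For every retained $H$ and usable $k$, $|\Delta_HQ_k(H)-\Delta_GQ_k(G)|\le4\sqrt{t_\circ/k}$.
\item At level $k_1$, we have $h_\pm\le4k_1/m$. For every $H$, $Q_{k_1}(H)$ is within $\delta_0/8$ of $\mu(H\mid S_+)-\mu(H\mid S_-)$.
\item For every $x\ge\log(m)/m$, at most $Cmx$ sites have $|T_i|\le x$.
\item For every set $S$ of sites and every $v$, $\sum_{i\in S}\ip v{Z_i}^2\le C\|v\|^2(p+|S|\log m)$.
\end{enumerate}
Part (a) follows from~\eqref{eq:binomial} and Hoeffding's inequality. Part (b) follows from~\eqref{eq:perm} with $u=2t_\circ$. Part (c) follows from Lemma~\ref{lem:sampling}(c) and the bound on halfspace frequencies, applied given the slab edges with $x=\log m$. Part (d) follows from~\eqref{eq:binomial} on a dyadic grid. For (e), use the singular value bound with $x=2\sqrt{|S|\log m}$ and a union bound over $S$.

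\paragraph{Step 2: Retained planes are nearly parallel to the reference.}
Let $H$ be retained, with unit normal $\theta$ and offset $b$. By (a), $|\Delta_GQ_{k_1}(G)|\ge3\delta_0/8$. Since $t_\circ/k_1\to0$ and $|\Delta_H|\le1$, (b) gives $|Q_{k_1}(H)|\ge\delta_0/4$. By (c) and Proposition~\ref{prop:geometry}(i) applied to $H$, we have $d(H,\hat G)\wedge\omega\lesssim n_0/m$. As $n_0/m\to0$, this means $d(H,\hat G)\lesssim n_0/m$.

The offset $\hat b$ is bounded and $|\Phi(b)-\Phi(\hat b)|\le d(H,\hat G)$. Hence $|b-\hat b|\lesssim n_0/m$. The halfspace $H'$ with normal $\theta$ and offset $\hat b$ satisfies $\mu(H'\triangle\hat G)\le2d(H,\hat G)$. If $\vartheta$ is the angle between $\theta$ and $\hat\theta$, differentiating the bivariate normal distribution function in its correlation gives
\[
 \mu(H'\triangle\hat G)=\frac1\pi\int_0^\vartheta\exp\Bigl(-\frac{\hat b^2}{1+\cos x}\Bigr)dx\gtrsim\vartheta.
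\]
Therefore $\|\theta-\hat\theta\|+|b-\hat b|\lesssim n_0/m$.

\paragraph{Step 3: Locate half of the disagreements.}
Let $M\ge\ham(H,\hat G)$ be the number of sites in $H\triangle\hat G$, and assume $M\ge1$. Each such site satisfies $|T_i|\le|\ip{\theta-\hat\theta}{Z_i}|+|b-\hat b|$. By (e) and Markov's inequality, at least half of them have $|T_i|\lesssim(n_0/m)\sqrt{p/M+\log m}$. By (d), each of these is among the $k$ nearest on its side, for a power of two
\[
 k\asymp n_0\sqrt{p/M+\log m}.
\]

\paragraph{Step 4: Bound their number.}
Let $c_1>0$ be a small constant. First suppose $k>c_1m$. Since $n_0\sqrt{\log m}=o(m)$, this forces $M\lesssim pn_0^2/m^2\lesssim e_0+p^3/m^2$.

Now suppose $k\le c_1m$, so that $k$ is usable. We have $Q_k(H)\le1-M/(2k)$ and $Q_k(G)\ge1-e_0/k$. The sets $G$ and $H$ differ at no more than $M+e_0$ sites and the scores lie in $[0,1]$, so (a) gives $|\Delta_H-\Delta_G|\le C(M+e_0)/m$. Combining these bounds with (b),
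\[
 \frac{\delta_0}2\Bigl(\frac M2-e_0\Bigr)\le4\sqrt{t_\circ k}+Cc_1(M+e_0).
\]
For small $c_1$, this gives $M\lesssim e_0+\sqrt{t_\circ k}$. Substituting for $k$,
\[
 M\lesssim e_0+(t_\circ n_0\sqrt p)^{2/5}+(t_\circ n_0\sqrt{\log m})^{1/2}.
\]
By Young's inequality, $(t_\circ e_0\sqrt p)^{2/5}\le e_0+t_\circ^{2/3}p^{1/3}$ and $(t_\circ e_0\sqrt{\log m})^{1/2}\le e_0+t_\circ\sqrt{\log m}$. Since $n_0=e_0+p$ and $t_\circ\asymp\log\log m$, we obtain $M\lesssim e_0+p^{3/5}\log m$. This proves (ii).

\subsubsection{Lower bound}
Write $Z_i=(T_i,W_i)$, and choose $k$ and $M$ as follows, with $c_2>0$ small:
\[
 (k,M)=
 \begin{cases}
 \bigl(p^{3/5}/\log m,\ \lceil p^{6/5}/\log m\rceil\bigr),&p\le m^{5/6},\\
 \bigl(c_2p^3/(m^2\log m),\ m\bigr),&p>m^{5/6}.
 \end{cases}
\]
In both cases $k\to\infty$ and $k\gtrsim(p^{3/5}+p^3/m^2)/\log m$. For large $m$, we also have $k\le p/16$ and $M^2k\log m\le c_2p^3$. Form a set $F$ by including each of the $M$ sites with smallest $|T_i|$ independently with probability $x=k/M$.

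\paragraph{Step 1: Some halfspace flips exactly the sites in $F$.}
Every claim in this step holds with probability tending to one. We have $k/2\le|F|\le2k$ and $\sum_{i\in F}T_i^2\lesssim k(M/m)^2$. For the latter, use the bound $O(M/m)$ on the $M$th smallest $|T_i|$ in the first case, and the law of large numbers in the second.

Let $S$ consist of $F$ and the $\lfloor p/8\rfloor$ sites with smallest $|T_i|$. Then $|S|\le p/4$, and $|T_i|\gtrsim p/m$ for all $i\notin S$. The set $S$ is independent of the $W_i$. So the matrix with rows $W_i$, $i\in S$, has smallest singular value at least $\sqrt p/4$. The minimum-norm solution $v$ of
\[
 \ip v{W_i}=-2T_i\mathbf 1\{i\in F\},\qquad i\in S,
\]
therefore satisfies $\|v\|\lesssim(M/m)\sqrt{k/p}$. Given $F$, the $T_i$ and the rows in $S$, the other rows are still standard Gaussian. Hence
\[
 \max_{i\notin S}|\ip v{W_i}|\le2\|v\|\sqrt{\log m}\lesssim\sqrt{c_2}\,p/m.
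\]
For small $c_2$, the halfspace $H_F=\{T+\ip vW>0\}$ disagrees with $G_0$ exactly at the sites in $F$. In particular, $\ham(H_F,G_0)=|F|\ge k/2$.

\paragraph{Step 2: The flips cannot be detected.}
Given the sites and $F$, generate independent binary responses with
\[
 \P(X_i=1)=\tfrac12+\tfrac12\delta'\sgn(T_i)(-1)^{\mathbf 1\{i\in F\}}.
\]
On the event of Step~1, this is a change-plane model with halfspace $H_F$. Coverage, averaged over the sites and $F$, gives $\P(\hat M<k/2)\le\alpha+o(1)$.

Given the sites alone, the responses are still independent. At the $M$ nearest sites their success probabilities are $\frac12+\frac12\delta'(1-2x)\sgn(T_i)$. In the first case take $\delta'=\delta$. The Kullback--Leibler divergence from the true law is then $O(Mx^2)=O(1/\log m)$. In the second case take $\delta'=\delta/(1-2x)\le1$, which reproduces the true law exactly. In either case, $\P(\hat M<k/2)\le\alpha+o(1)$ under the true law.
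\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:median}: the median model}
For the slabs at level $k$, write $J=\E[X\mid Z\in S_+]-\E[X\mid Z\in S_-]$ and $q_\pm=\mu(G\mid S_\pm)$.

\paragraph{Part (i).}
By~\eqref{eq:median}, $q_\pm/2\le\E[X\mid Z\in S_\pm]\le(1+q_\pm)/2$. Hence $2|J|-1\le|\kin|$.

Apply Lemma~\ref{lem:sampling}. Except with probability $\sum_k10e^{-t_k}+\alpha/2\le\alpha$, we have $\omega\ge h_N^-(\log(4/\alpha))$, and every usable level satisfies $|D_k-J|\le w_k(t_k)$ and $h_\pm\le h_k^+(t_k)$. Proposition~\ref{prop:geometry}(i) then gives $\eps\wedge\omega\le\tilde R_0$. If $\tilde R_0$ is returned, it is smaller than $\omega$, so $\eps\le\tilde R$.

\paragraph{Part (ii).}
Put $\gamma=1-4\nu>0$. Exchanging the two sides of $\hat G$ if necessary, assume $\mu(G\triangle\hat G)=\eps$. Then
\[
 J\ge(1-\nu)q_+-\nu(1-q_-)-q_-\ge1-2\nu-\eps/(h_-\wedge h_+).
\]
Let $k$ be the smallest power of two above $C_1(m\eps+1)$, with $C_1$ large, and let $c_1>0$ be small. If $k>c_1m$, the claim follows from $\tilde R\le1/2$.

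Otherwise, Lemma~\ref{lem:sampling} and Hoeffding's inequality show that, with probability at least $1-\beta$, we have $N\ge\omega_0m/4$, $k$ is usable, $h_\pm\ge k/(4m)$, and $|D_k-J|\le\gamma/16$. For large $C_1$ we also have $w_k(t_k)\le\gamma/16$, $4m\eps/k\le\gamma/8$ and $t_k\le k$. Thus $2|D_k|-2w_k(t_k)-1\ge\gamma/2$, and $\tilde R_0\le48k/(\gamma m)$. For small $c_1$ this is below $h_N^-(\log(4/\alpha))$, so $\tilde R=\tilde R_0\le C(\eps+1/m)$.

\paragraph{Part (iii).}
Let $\delta=1-2\nu\le1/2$. Let $T,V$ be independent standard Gaussians, and set
\[
 \P(X=1\mid T,V)=\tfrac12+\tfrac14\sgn V+\tfrac\delta2\sgn T.
\]
Then $\Lambda\le2$, and $\mathsf P_\varnothing$ is the true law. Each $\mathsf P_u$ has a standard Gaussian design and satisfies~\eqref{eq:median} with $G=\{V>0\}$, for which $d(G,G_0)=1/2$. Validity and Lemma~\ref{lem:hidden} give the claim.
\hfill$\square$

\end{document}
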